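# The Exact Range of Eaves' Theorem for Indefinite Objectives over Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Eaves' theorem, a quadratic function that is unbounded below on a polyhedron is unbounded along a ray. For convex quadratic constraints, Nguyen, Nguyen and Sheu characterized boundedness when the objective is convex too. We treat indefinite objectives. Suppose that the objective has $r$ negative eigenvalues and that there are $k$ nonlinear convex quadratic constraints, besides any number of linear ones. If $r\le1$, the optimal value, finite or not, is the limit along a feasible Laurent polynomial curve with exponents at most $2^{k+4}$ in absolute value. If $k\le2$, exponents at most $4$ suffice for every $r$. For $k=3$ and $r=2$, we construct unbounded problems that are bounded on all affine subspaces of any prescribed dimension. Thus boundedness can be tested on curves of dimension-free degree exactly when $k\le2$ or $r\le1$. The result for $r\le 1$ extends to convex polynomial constraints.

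*2020 Mathematics Subject Classification.* 90C20, 90C26, 14P10.

*Key words and phrases.* Eaves theorem, indefinite quadratic programming, convex polynomial, Puiseux series.

## 1. Introduction

We ask how to recognize the boundedness, and more generally the optimal value $f^*\in\mathbb R\cup\{-\infty\}$, of the problem

$$\begin{aligned}\inf\quad& f_0(x)=x^TQ_0x+2(b^0)^Tx+\beta_0\\ \text{s.t.}\quad& f_i(x)=x^TQ_ix+2(b^i)^Tx+\beta_i\le0,\quad i\in I=\{1,\dots,m\}.\end{aligned}\tag{1.1}$$

Here $Q_i\succeq0$ for $i\in I$, while $Q_0$ is any symmetric matrix. The feasible set $C\subset\mathbb R^n$ is always assumed nonempty. Let $k$ be the number of $i\in I$ with $Q_i\ne0$, and let $r$ be the number of negative eigenvalues of $Q_0$, counted with multiplicity.

For $k=0$ and every $r$, Eaves [5] proved that (1.1) is bounded below if and only if it is bounded below on every feasible ray. For $r=0$ and every $k$, rays no longer suffice, and Nguyen, Nguyen and Sheu [13] gave a criterion in terms of the recession cones of subsystems. Their argument does not apply when $r>0$.

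The strength of Eaves' theorem is that one simple kind of curve works in every dimension and for any number of linear constraints. We determine how far this persists. A *curve of order at most $D$* is a map

$$\gamma(T)=\sum_{j=-D}^{D}T^ja^j,\qquad a^j\in\mathbb R^n .$$

It is *minimizing* if $\gamma(T)\in C$ for all large $T$ and $f_0(\gamma(T))\to f^*$ as $T\to+\infty$. An optimal solution is a minimizing curve of order $0$.

**Theorem 1.1** (Main result).

(i) *If $r\le1$, then* (1.1) *has a minimizing curve of order at most $D=2^{k+4}$.*

(ii) *If $k\le2$, then* (1.1) *has a minimizing curve of order at most $D=4$. If $f^*=-\infty$, this curve can be chosen polynomial.*

(iii) *For every $N$ there is an instance with $k=3$ and $r=2$ that is unbounded below, although $f_0$ is bounded below on $C\cap A$ for every affine subspace $A$ of dimension at most $N$.*

Write $\operatorname{lc}$ for the leading coefficient of a Laurent polynomial, with $\operatorname{lc}(0)=0$. In cases (i) and (ii), problem (1.1) is therefore bounded below if and only if every curve $\gamma$ of order at most $D$ satisfies

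$$\big(\operatorname{lc}(f_i\circ\gamma)\le0,\ \forall\, i\in I\big)\ \Longrightarrow\ \big(\deg(f_0\circ\gamma)\le0\ \text{ or }\ \operatorname{lc}(f_0\circ\gamma)>0\big).\tag{1.2}$$

For rays in a polyhedron, this is Eaves' condition. A curve of order at most $D$ lies in an affine subspace of dimension at most $2D$. Hence, on the class of problems with at most $k$ nonlinear constraints and at most $r$ negative eigenvalues, *a criterion* (1.2) *with $D$ independent of $n$ and $m$ exists if and only if $k\le2$ or $r\le1$*. In the other cases no family of algebraic curves of bounded degree can serve, since an irreducible curve of degree $D$ spans at most $D$ dimensions.

Earlier work on boundedness mostly concerns convex objectives. Terlaky [15] decided it by duality, and Caron and Obuchowska [3] by deleting constraints along recession directions. Kim, Tam and Yen [9] gave separate necessary and sufficient conditions, which [13] completed.

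For nonconvex objectives, the emphasis has been on attainment of a finite value. Luo and Zhang [11] proved attainment for $k\le1$ and showed that it fails for $k=2$. Lee, Li and Pham [10] recently extended the positive result to one convex polynomial constraint, as conjectured by Belousov and Klatte [1]. See also [14] for sufficient conditions, [16] for criteria based on pairs of quadratic functions, and [4] for integer variables.

Laurent arcs were used by Jelonek and Kurdyka [7] to reach the asymptotic critical values of a polynomial. Their degree bounds grow with $n$, as do the general algebraic bounds for systems of few quadrics [6]. We know of no earlier dimension-free bound for indefinite objectives under several nonlinear constraints.

Part (i) rests on a fact of independent interest, Lemma 3.2. If a system of convex polynomial inequalities has Laurent series coefficients and is solvable in Puiseux series, then it is solvable in Laurent series. For linear systems this is a basic fact of linear programming over ordered fields, used by Jeroslow [8]. The lemma lets us pass from the nonconvex problem to a convex problem at infinity, where the deletion process of [3, 13] applies. For part (ii), we deform an asymptotically optimal point until it lies on a curve of low order or on a hyperplane, and then use induction on the dimension.

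Section 2 contains examples, the last of which proves (iii). Section 3 proves (i), in the more general form of Theorem 3.1, and then (ii).

## 2. Examples

The first example shows that the bound in (ii) is exact and that the bound in (i) is exact up to a factor of $16$.

**Example 2.1.**
$$\inf\ -x_0\quad\text{s.t.}\quad x_{i-1}^2\le x_i,\quad i=1,\dots,k.$$
This problem is unbounded. On a minimizing curve $\deg x_0\ge1$, so $\deg x_k\ge2^k$.

The next example shows that negative exponents are needed in (i), even to detect unboundedness.

**Example 2.2.**
$$\inf\ 2(t-w^2)-z\quad\text{s.t.}\quad (w+y)^2-z\le t,\quad (w-y)^2+z\le t,\quad z^2\le w.$$
Here $k=3$ and $r=1$. The first two constraints say that $t-w^2\ge y^2+|2wy-z|$. The curve
$$z=T,\qquad w=T^2,\qquad y=\frac1{2T},\qquad t=T^4+\frac1{4T^2}$$
is feasible, and the objective tends to $-\infty$ along it.

On any minimizing curve, $z\to+\infty$ and eventually $|2wy-z|\le z/2$. Then $0<y\le3/(4z)$, which is impossible if $y$ is a polynomial.

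**Example 2.3** (Proof of Theorem 1.1(iii)). Let $N\ge4$. On $\mathbb R^{N+1}$, with unit vectors $e_0,\dots,e_N$, define a shift and a symmetric bilinear form by
$$Lx=(x_1,\dots,x_N,0),\qquad \langle x,x\rangle=\sum_{i=1}^Nx_i^2-x_0\sum_{1\le i\le N/2}x_{2i}.$$
Put $A_0=\langle x,x\rangle$, $A_1=\langle x,Lx\rangle$, $A_2=\langle Lx,Lx\rangle$, and
$$p_1=A_2,\qquad p_2=A_2-\varepsilon A_1,\qquad p_3=A_2-2\varepsilon A_1+\varepsilon^2A_0.$$
The form $A_2$ is positive definite on $\{x_0=x_1=0\}$. Fix $\varepsilon>0$ so small that all three $p_j$ have this property. Then fix $\rho>0$ so large that each $p_j+\rho(x_0^2+x_1^2)$ is positive definite. Consider

$$\begin{aligned}\inf\quad&f_0=t-\rho(x_0^2+x_1^2)-x_N\\ \text{s.t.}\quad&p_j(x)+\rho(x_0^2+x_1^2)\le t\quad(j=1,2,3),\\ &x_0\ge1,\qquad 0\le x_1\le\varepsilon x_0.\end{aligned}\tag{2.1}$$

This problem has $k=3$ and $r=2$.

*It is unbounded.* Let $\bar x=(T^{N+1},T^N,\dots,T)$, so that $L\bar x=\bar x/T-e_N$. Then
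$$A_0(\bar x)=\sum_{i>N/2}\bar x_i^2\qquad\text{and}\qquad A_1(\bar x)=A_0(\bar x)/T-\langle\bar x,e_N\rangle$$
are polynomials in $T$ of degree at most $N+1$.

For $x=\bar x+\alpha e_2+\beta e_3$, the pair $T^{-N-1}(A_0,A_1)$ is a polynomial map of $(\alpha,\beta,1/T)$. At $1/T=0$ it equals $(c_0-\alpha,\ c_1-\beta/2)$, with constants $c_0,c_1$. The implicit function theorem gives bounded $\alpha(T),\beta(T)$ with $A_0=A_1=0$ for large $T$. At these points
$$p_1=p_2=p_3=\langle Lx-x/T,\ Lx-x/T\rangle=O(1),$$
and the linear constraints hold. With the least feasible $t$ we obtain $f_0=-T+O(1)$.

*It is bounded on small subspaces.* At a feasible point write $\theta=x_1/x_0=\varepsilon s$, where $0\le s\le1$, and set $x_{N+1}=0$. The zeroth coordinate of $Lx-\theta x$ vanishes, so
$$(1-s)^2p_1+2s(1-s)p_2+s^2p_3=\langle Lx-\theta x,Lx-\theta x\rangle=\sum_{i=1}^N(x_{i+1}-\theta x_i)^2 .$$
The left side is a convex combination of the $p_j$. Therefore
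$$f_0\ge\sum_{i=1}^N(x_{i+1}-\theta x_i)^2-x_N .$$
Along a feasible sequence with $f_0\to-\infty$, we thus have $x_N\to+\infty$ and eventually $|x_{i+1}-\theta x_i|\le\sqrt{x_N}$ for $0\le i\le N$. Taking $i=N$ gives $\theta\to0$. Downward induction gives $\theta x_i=(1+o(1))x_{i+1}$, and hence $x_i/x_{i+1}\to+\infty$, for all $i<N$.

No nontrivial affine relation among $x_0,\dots,x_N$ can hold along such a sequence. An affine subspace containing it has dimension at least $N+1$. □

## 3. Proof of Theorem 1.1

Let $\mathbb K$ be the field of formal real Puiseux series in $1/T$. The exponents of $T$ in such a series are bounded above and have a common denominator. The sign of a series is that of its leading coefficient. Let $\mathbb F\subset\mathbb K$ be the subfield of series with integer exponents. A curve $\gamma$ is a point of $\mathbb F^n$, and it is eventually feasible exactly when this point satisfies the constraints.

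The field $\mathbb K$ is real closed. We use the following standard facts [2].

- A first-order statement with real parameters holds in $\mathbb K$ if and only if it holds in $\mathbb R$ (*transfer*).
- Continuous semialgebraic functions on intervals have the intermediate value property.
- Continuous semialgebraic images of closed bounded semialgebraic sets are closed and bounded.

In $\mathbb K$, we write $a=O(b)$ if $|a|\le c|b|$ for some real $c$. We write $a=o(b)$, or $b\gg a$, if this holds for every real $c>0$. An element is *finite* if it is $O(1)$, *infinite* otherwise, and *infinitesimal* if it is $o(1)$. The constant term of a finite element $a$ is denoted by $\operatorname{st}a$. The letter $K$ denotes a sufficiently large positive real constant.

### One negative eigenvalue

If $r\le1$, then $f_0=p-w^2$ with $p$ convex quadratic and $w$ linear. So Theorem 1.1(i) is the case $d=2$ of the following result.

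**Theorem 3.1.** *Let $f_1,\dots,f_m$ be convex polynomials defining a nonempty set $C=\{x: f_i(x)\le0,\ i\in I\}$. Let*
$$f_0(x)=p(x)+\chi(w(x)),$$
*where $p$ is a convex polynomial, $w$ is a linear form, and $\chi$ is any univariate polynomial. Suppose that $p,\chi,f_1,\dots,f_m$ have degree at most $d$, where $d\ge1$. Let $\Delta$ be the product of the degrees of the nonlinear constraints. Then the problem $\inf_Cf_0$ has a minimizing curve of order at most $2d^3\Delta$.*

For $x\in\mathbb K^n$, write $x=[x]+x'$, where $[x]\in\mathbb F^n$ collects all terms with integer exponents.

**Lemma 3.2.** *Let $S\subset\mathbb K^n$ be defined by finitely many inequalities $g\le0$, where each $g$ is a polynomial over $\mathbb F$ that is convex on $\mathbb K^n$.*

(a) *There is a real $\sigma\in(0,1)$ such that $[x]+\sigma x'\in S$ for every $x\in S$.*

(b) *If $S\neq\emptyset$, then $S\cap\mathbb F^n\ne\emptyset$.*

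*Proof.* (a) Fix $x\in S$ and one inequality. Write
$$g([x]+sx')=\beta+\lambda s+\rho(s),\qquad \beta=g([x]),\quad\lambda=\nabla g([x])^Tx'.$$
All exponents of $\beta$ are integers, and no exponent of $\lambda$ is an integer.

The polynomial $\rho$ is convex, with $\rho(0)=\rho'(0)=0$. Hence $0\le\rho(s)\le\rho(1)$ on $[0,1]$. By interpolation, $\rho(s)\le cs^2\rho(1)$ there, with a real $c$ depending only on the degree. Choose a real $\sigma\in(0,1)$ with $c\sigma\le1/2$ for all the inequalities.

If $\beta\le0$, convexity gives $g([x]+\sigma x')\le0$. If $\beta>0$, then $g(x)\le0$ gives $-\lambda\ge\beta$ and $-\lambda\ge\rho(1)$. The leading exponents of $\lambda$ and $\beta$ differ, so $-\lambda\gg\beta$. Therefore
$$g([x]+\sigma x')\le\beta+\sigma\lambda/2<0.$$

(b) Intersecting with a large box $|x_i|\le T^j$, we may assume that $S$ is bounded. Its projection on the first coordinate is an interval $[a,b]$. It suffices to find an element of $\mathbb F$ in this interval, since we can then fix $x_1$ and use induction on $n$.

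Suppose there is none. Then $a',b'\ne0$, and (a) forces $a'<0<b'$. Since $[a]$ and $[b]$ lie outside the interval, we have $[b]<a\le b<[a]$. Consequently
$$\max(|a'|,b')\le[a]-[b]\le|a'|+b'.$$
So the leading exponent of $[a]-[b]\in\mathbb F$ is not an integer, a contradiction. □

*Proof of Theorem 3.1.* Restrict to the affine hull of $C$, absorb any constant term of $w$ into $\chi$, and discard constraints that vanish identically. There is then a point $\bar x$ with $f_i(\bar x)<0$ for all $i\in I$.

*Step 1: deleting constraints.* This step follows [1, 3, 13]. If a convex polynomial is bounded above on a ray with direction $e$, then it is affine on all lines with direction $e$, with one common nonpositive slope [1, Lemma 1], [10, Lemma 2.1]. Let $R$ be the cone of those $e\in\ker w$ that have this property for $p,f_1,\dots,f_m$.

If $p$ has negative slope along some $e\in R$, there is a minimizing ray. Suppose instead that $p$ has slope zero and some $f_j$ has negative slope along $e\in R$. Deleting $f_j$ does not change the optimal value. If $\gamma$ is a minimizing curve of order at most $D$ for the smaller problem, then
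$$\gamma(T)+KT^{D\deg f_j}e\tag{3.1}$$
is one of order at most $D\deg f_j$ for the original problem.

By induction on $m$, we may thus assume that all slopes along $R$ vanish. Then $R$ is a subspace along which all the data are constant, and we may factor it out. The convex function $\max(p,|w|,f_1,\dots,f_m)$ now has bounded sublevel sets, so it grows at least linearly. Hence
$$|x|\le K\big(1+|w(x)|+\max(p(x),0)\big),\qquad x\in C.\tag{3.2}$$

When $w=0$, (3.2) excludes unboundedness. In that case the deletions in an unbounded problem end with a ray, and (3.1) yields the following fact.

> $(\ast)$ An unbounded convex polynomial program has a polynomial minimizing curve whose degree is at most the product of the degrees of its nonlinear constraints.

Return to the general case. If $w$ is bounded on some minimizing sequence, (3.2) shows that the infimum is attained. Otherwise we may assume that $w\to+\infty$ on such a sequence. The function
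$$\psi(c)=\min\{f_0(x):x\in C,\ w(x)=c\}$$
is defined for large $c$. It is semialgebraic, hence eventually monotone, and so it tends to $f^*$. By transfer, the corresponding minimum $\psi(T)\in\mathbb K$ is attained. It equals $f^*+o(1)$ if $f^*$ is finite, and it is negative and infinite otherwise.

In Steps 2 and 3 we find a feasible $x\in\mathbb F^n$ such that
$$w(x)=T^q\ \text{ with }1\le q\le d\Delta,\qquad f_0(x)<c\ \text{ for every real }c>f^*.\tag{3.3}$$
Put $g_0(x)=p(x)+\chi(T)$. This is a convex polynomial over $\mathbb F$, and it agrees with $f_0$ where $w=T$.

*Step 2: finite $f^*$.* Apply Lemma 3.2(a) to a solution $(x,s)$, with $s=\psi(T)$, of
$$f_i(x)\le0\quad(i\in I),\qquad w(x)=T,\qquad g_0(x)\le s.$$
Minimality of $s$ gives $[s]+\sigma s'\ge s$, so $s\le[s]$. The system therefore remains solvable when $s$ is fixed at $[\psi(T)]=f^*+o(1)$. Lemma 3.2(b) gives (3.3) with $q=1$.

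*Step 3: $f^*=-\infty$.* Let
$$X=\{x\in\mathbb F^n: f_i(x)\le0\ (i\in I),\ w(x)=T,\ g_0(x)\le0\}.$$
By Lemma 3.2(b), $g_0$ takes values on $X$ below every real number. If one of its values is infinite, (3.3) holds with $q=1$. So assume that $g_0$ is finite on $X$.

Let $\mathbb O=\mathbb R[[1/T]]$ be the ring of finite elements of $\mathbb F$, and fix $x^0\in X$. By (3.2), the $\mathbb O$-module generated by $X-x^0$ lies in $T^d\mathbb O^n$. It is thus free of finite rank. By Nakayama's lemma it has a basis $x^1-x^0,\dots,x^l-x^0$ with all $x^j\in X$. Define
$$x(\xi)=x^0+\sum_{j=1}^l\xi_j(x^j-x^0),\qquad G_0(\xi)=g_0(x(\xi)),\qquad G_i(\xi)=f_i(x(\xi)).$$

For real $\xi$ in the simplex $\{\xi\ge0,\ \sum\xi_j\le1\}$, we have $x(\xi)\in X$. Interpolation shows that $G_0$ has finite coefficients. For $i\in I$, discard $G_i$ if it is zero. Otherwise multiply it by an integer power of $T$ so that its coefficients are finite and not all infinitesimal.

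Let $\bar G_i$ be obtained from $G_i$ by applying $\operatorname{st}$ to the coefficients. These are real convex polynomials, and the degrees have not increased. Each $\bar G_i$ with $i\ne0$ is a nonzero polynomial that is nonpositive on the simplex. So all of them are negative at some common real point $\bar\xi$.

Every point of $X$ is $x(\xi)$ for some $\xi\in\mathbb O^l$. For such a point, $\bar G_i(\operatorname{st}\xi)\le0$ and $\bar G_0(\operatorname{st}\xi)=\operatorname{st}g_0(x(\xi))$. Hence the real convex program
$$\inf\{\bar G_0(\xi):\bar G_i(\xi)\le0,\ i\ne0\}$$
is unbounded. By $(\ast)$ it has a polynomial minimizing curve $\xi(M)$ of degree at most $\Delta$. After averaging this curve with $\bar\xi$, we have $\bar G_i(\xi(M))\le-\eta$ for $i\neq0$ and large $M$, with a real $\eta>0$. We still have $\bar G_0(\xi(M))\to-\infty$.

Put $q=d\Delta$. For positive infinite $M$ and all $i$, including $i=0$,
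$$|G_i(\xi(M))-\bar G_i(\xi(M))|\le KM^q/T .$$
Take $M=\delta T^{1/q}$ with a real $\delta>0$ such that $K\delta^q<\eta$. Then $x(\xi(M))$ is feasible, has $w=T$, and has negative infinite objective value. The substitution $T\mapsto T^q$ preserves the order of $\mathbb K$ and gives (3.3).

*Step 4: truncation.* Put $B=d^2\Delta$. By (3.2) and (3.3), $|x|=O(T^B)$. At points of this size, the gradients of $f_0,\dots,f_m$ are $O(T^{(d-1)B})$. Let $\varepsilon=T^{-dB-1}$ and $\tilde x=(1-\varepsilon)x+\varepsilon\bar x$. Then
$$f_i(\tilde x)\le\varepsilon f_i(\bar x)\quad(i\in I),\qquad f_0(\tilde x)=f_0(x)+O(1/T).$$
Delete the terms of $\tilde x$ with exponents below $-2dB$. This changes every function value by $o(\varepsilon)$. The result is a minimizing curve of order at most $2dB=2d^3\Delta$. □

### Two nonlinear constraints

After subtracting a constant from the objective, assume that $f^*\in\{0,-\infty\}$. Call an element of $\mathbb K$ *low* if it is smaller than every real $c>f^*$. Adding an infinitesimal preserves this property.

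We set the linear constraints aside for now. Consider any real quadratic objective $f$ and real quadratic constraints $g_i\le0$. A point of $\mathbb K^n$ is *good* if it satisfies these constraints and has a low objective value. Two points are *joined* if a continuous semialgebraic path of good points connects them. A good point is *$D$-terminal* if one of the following holds.

- **T1.** It is finite.
- **T2.** It lies on a real affine hyperplane.
- **T3.** It is $\gamma(0)$ for a polynomial curve $\gamma$ over $\mathbb K$ of degree at most $D$, where $\gamma(s)$ is good for all $s\ge0$ and $f\circ\gamma$ is nonconstant with negative leading coefficient.
- **T4.** We have $f^*=0$, and the point is $\gamma(S)$ for a real curve $\gamma$ of order at most $D$ and a positive infinite $S$.

For a given $D\ge2$, call a good point *stuck* if it is not joined to a $D$-terminal point. Every point joined to a stuck point is stuck. We need two observations.

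First, a stuck point $x$ is infinite. Choose real linear coordinates $x=(u,z)$ whose last basis vector is $e_z=\operatorname{st}(x/|x|)$. Then
$$z>0,\qquad z\gg N:=1+|u|.\tag{3.4}$$
This also holds at every point joined to $x$, because a joining path cannot cross the real hyperplanes $z=K$ or $z=\pm Ku_j$.

Second, the following situation is impossible at a stuck point.

> **(L)** The point lies on a polynomial curve $\gamma$ over $\mathbb K$ of degree at most $2$ such that the constraints hold for all parameter values, $f\circ\gamma$ is concave, and some real linear form has degree exactly one along $\gamma$.

Indeed, if $f\circ\gamma$ is constant we reach T2, and otherwise one of the two directions gives T3.

From now on, a prime on an affine function denotes its linear part. The next lemma must allow a nonconvex constraint, because we shall apply it to a difference of two convex ones.

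**Lemma 3.3.** *For a quadratic objective $f$ and one arbitrary quadratic constraint $g\le0$, every good point is joined to a $2$-terminal point.*

*Proof.* Suppose that $x=(u,z)$ is stuck. Write
$$f=\alpha z^2+zb(u)+q(u),\qquad g=\beta z^2+za(u)+h(u),$$
with $a,b$ affine and $q,h$ quadratic. By (3.4), $\alpha,\beta\le0$.

*Case 1: $\beta<0$.* If $\alpha<0$ or $b(u)<0$, increasing $z$ gives T3. Otherwise decrease $z$ to $KN$. This keeps $g<0$ and does not increase $f$, contradicting (3.4).

*Case 2: $\beta=0>\alpha$.* If $a(u)\le0$, increasing $z$ gives T3. So let $a(u)>0$.

If $a$ is nonconstant, choose a real $e$ with $a'(e)=-1$ and move along $u+\delta e$, $0\le\delta\le a(u)$. Then $g$ changes by $-z\delta+O(N\delta)\le0$, while $f=(\alpha+o(1))z^2$ stays low. We reach T2.

If $a$ is constant, then $h(u)\le-az$ shows that $N$ is infinite. Decreasing $z$ to $KN$ decreases $g$ and keeps $f\le\alpha z^2/2$ low. This contradicts (3.4).

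In the remaining cases $\alpha=\beta=0$.

*Case 3: $a$ and $b$ are linearly dependent.* If $a\equiv0$, apply (L) to the line in direction $e_z$. Otherwise $b=-\lambda a$ with $\lambda$ real, and $a(u)\neq0$. If $\lambda<0$, moving $z$ so as to decrease $g$ gives T3. If $\lambda\ge0$, move $z$ until $g=0$, which does not increase $f$. On the graph $z=-h(u)/a(u)$, the objective equals the quadratic function $p=q+\lambda h$.

Suppose that $u$ is infinite, and let $e=\operatorname{st}(u/|u|)$. Since $p(u)$ is low, the quadratic part of $p$ is nonpositive at $e$. Since $a(u)=-h(u)/z=o(N)$, we have $a'(e)=0$. So (L) applies to
$$s\mapsto\big(u+se,\ -h(u+se)/a(u)\big).$$

Suppose that $u$ is finite. Then $f^*=0$, and $\varepsilon=|a(u)|$ is a nonzero infinitesimal. Put $u^0=\operatorname{st}u$ and choose a real $e$ with $a'(e)=\operatorname{sign}a(u)$. On the segment from $u$ to $u^0+\varepsilon e$, the function $a$ is constant and $p$ changes infinitesimally. Its lift to the graph is a path of good points. It ends at the value $S=1/\varepsilon$ of the real curve
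$$S\mapsto\big(u^0+e/S,\ -S\,h(u^0+e/S)/a'(e)\big),$$
which gives T4.

*Case 4: $a'$ and $b'$ are linearly independent.* Choose a real $e$ with $a'(e)=b'(e)=-1$. Along $u+\delta e$, $0\le\delta\le z/K$, both $f$ and $g$ change by $-z\delta+O(N\delta+\delta^2)\le0$. The endpoint violates (3.4).

*Case 5: $a,b$ are independent, but $a',b'$ are dependent.* Then $a=a_0+a_1s$ and $b=b_0+b_1s$, where $s=s(u)$ is a nonzero real linear form and $a_0b_1\neq a_1b_0$. The open cone
$$\Gamma=\{(\zeta,\eta)\in\mathbb R^2:a_0\zeta+a_1\eta<0,\ b_0\zeta+b_1\eta<0\}$$
is nonempty.

Suppose that $s$ is finite. Choose $(\zeta,\eta)\in\Gamma$ with $\kappa=\eta-\zeta\operatorname{st}s\ne0$, and a real $e$ with $s(e)=\kappa$. Along $(u+\delta e,(1+\zeta\delta)z)$, $0\le\delta\le1/K$, the pair $(z,zs)$ changes by
$$z\delta\,\big(\zeta,\ \eta+o(1)+O(\delta)\big),$$
while $q$ and $h$ change by $O(N\delta)$. So neither $f$ nor $g$ increases. Since $s$ changes by a nonzero real amount, the path meets a real hyperplane.

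Suppose that $s$ is infinite. Choose a real $\kappa$ with $(1,\kappa)\in\Gamma\cup(-\Gamma)$, and consider the line
$$x_\sigma=\big(\sigma u,\ (\sigma+\kappa(1-\sigma)/s)z\big),\qquad x_1=x.$$
For $\sigma\ge K/|s|$ we have $q(\sigma u)-\sigma^2q(u)=O(\sigma|1-\sigma|N)$, and likewise for $h$. Substitution gives
$$\begin{aligned}f(x_\sigma)&=\sigma^2f(x)+\sigma(1-\sigma)z\Big(b_0+b_1\kappa+\frac{b_0\kappa}{\sigma s}+o(1)\Big),\\ g(x_\sigma)&=\sigma^2g(x)+\sigma(1-\sigma)z\Big(a_0+a_1\kappa+\frac{a_0\kappa}{\sigma s}+o(1)\Big).\end{aligned}$$
For large $K$, the two brackets have the common sign of $b_0+b_1\kappa$ and $a_0+a_1\kappa$. Their absolute values exceed a positive real constant.

If this sign is positive, the ray $\sigma\ge1$ gives T3. If it is negative, decrease $\sigma$ from $1$ to $K/|s|$. The constraint holds throughout. The objective is low for $\sigma\ge1/2$ because $\sigma^2f(x)$ is low, and for $\sigma\le1/2$ because $\sigma z\ge Kz/|s|$ is infinite. The endpoint satisfies $|s(\sigma u)|=K$, which is T2. □

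**Lemma 3.4.** *For a quadratic objective $f$ and two convex quadratic constraints, every good point is joined to a $4$-terminal point.*

*Proof.* Write $g_i=|y_i|^2-t_i$, where $y_i$ is a linear map and $t_i$ is an affine function. Put $Z=\ker y_1\cap\ker y_2\subset\mathbb R^n$. Suppose that $x=(u,z)$ is stuck.

*Step 1: $(t_1',t_2')$ is injective on $Z$.* Otherwise both constraints are constant along a real direction $e\neq0$. If $f$ is concave in this direction, (L) applies. If it is strictly convex, move to its minimizer on the line, which lies on the real hyperplane $\nabla f^Te=0$. In particular, $\dim Z\le2$.

*Step 2: passing to a graph.* Feasibility gives $e_z\in Z$ and $t_i'(e_z)\ge0$, so increasing $z$ preserves the constraints. The coefficient of $z^2$ in $f$ is nonpositive by (3.4). Since T3 fails,
$$f=z\ell(u)+q(u),\qquad \ell(u)\ge0,$$
with $\ell$ affine and $q$ quadratic.

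Decrease $z$. Before it reaches $0$, a constraint with $t_i'(e_z)>0$ must become active. After renumbering and scaling $z$, we may assume that
$$g_1=q_1(u)-z,\qquad g_2=q_2(u)-\nu z,\qquad\nu\ge0,$$
and that $z=q_1(u)$ at our point.

If $\ell$ is constant, apply Lemma 3.3 in the $u$-space to the objective $\ell q_1+q$ and the constraint $q_2-\nu q_1\le0$. Lifting by $z=q_1(u)$ carries $2$-terminal points to $4$-terminal points, a contradiction. So $\ell$ is nonconstant, and $\ell(u)>0$.

Put $Y=\sqrt z$. By (3.4) and the constraints, $|y_1|=(1+o(1))Y$ and $|y_2|=O(Y)$. If $\nu=0$, then $|y_2|=o(Y)$. In all cases $\nabla q_i(u)=O(Y)$. Since $f$ is low,
$$\ell(u)=O(N^2/z)=o(N).\tag{3.5}$$

*Step 3: two possible scales.* We claim that one of the following holds.

- **(A)** $N=O(Y)$, and $\ell(u)$ is finite.
- **(B)** $\ell(u)=o(Y)$, and there is a real $e\neq0$ in the $u$-space with $e\in Z$ and $\ell'(e)=0$. Moreover $q$ is affine along $e$, $\nabla q(u)^Te=O(Y)$, and $t_2'(e)>0$ if $\nu=0$.

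If $N=O(Y)$, then (3.5) gives (A). Otherwise $e=\operatorname{st}(u/|u|)$ belongs to $Z$. By Step 1, $Z$ is spanned by $e$ and $e_z$. Hence $u=\omega e+O(Y)$ with $\omega=(1+o(1))N$. Also $\ell'(e)=0$ by (3.5).

If $\nu=0$, feasibility gives $t_2'(e)\ge0$, and Step 1 makes this strict. So, whatever $\nu$ is, neither constraint increases in the direction $e+Ke_z$.

Let $\beta$ be the value at $e$ of the quadratic part of $q$. Then $q(u)=\beta\omega^2+O(NY)$, so $\beta\le0$. If $\beta<0$, the objective is concave along $e+Ke_z$, with initial slope $K\ell(u)+2\beta\omega+O(Y)<0$. This gives T3. Thus $\beta=0$. It follows that $\nabla q(u)^Te=O(Y)$ and $\ell(u)=O(NY/z)=o(Y)$, which proves (B).

*Step 4: moving to the hyperplane $\ell=0$.* Fix a real $\hat e$ with $\ell'(\hat e)=-1$, and let $0\le\delta\le\ell(u)$.

If $\nu>0$, the path $(u+\delta\hat e,\ z+KY\delta)$ satisfies both constraints. Along it, $f$ changes by
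$$-z\delta+O(\ell(u)Y\delta+N\delta)\le0.$$
This gives T2. Hence $\nu=0$.

Suppose that a real $e$ in the $u$-space satisfies $y_2(e)=0$, $\ell'(e)=0$ and $t_2'(e)>0$. In case (B), take the vector already found. Put $W=1+|y_2|+\ell(u)=o(Y)$, and set
$$u_\delta=u+\delta\hat e+KW\delta e,\qquad z_\delta=q_1(u_\delta).$$
The term $\delta\hat e$ changes $g_2$ by $O(W\delta)$, and the last term compensates for this. So both constraints hold. The objective changes by
$$-z\delta+(z_\delta-z)(\ell(u)-\delta)+q(u_\delta)-q(u).$$
In case (A), both $z_\delta-z$ and $q(u_\delta)-q(u)$ are $O(YW\delta)$. In case (B), they are $O(Y\delta)$ and $O(N\delta+YW\delta)$ respectively. In either case the change is $-(1+o(1))z\delta$, and we again reach T2.

Consequently (A) holds, and $t_2'$ vanishes on the subspace $V=\ker y_2\cap\ker\ell'$ of the $u$-space.

*Step 5: reduction to $\dim V=1$.* Now $t_2$ is an affine function of $(y_2,\ell)$. Thus $|y_2|^2=O(1+|y_2|)$, and $y_2$ is finite. Choose coordinates $u=(w,v)$, with $v$ running along $V$. Then $w$ is finite, and $g_2$ and $\ell$ depend only on $w$. Since $u$ is infinite, $V\ne0$.

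By Step 1, $y_1$ is injective on $V$. Change $v$ linearly and translate it by an affine function of $w$, so that $q_1=|v|^2+q^0(w)$ and the part of $q$ quadratic in $v$ is diagonal. Until the last move of the proof we stay on the graph $z=q_1(u)$. There the only constraint is $g_2(w)\le0$, and
$$f=\sum_j\big(\sigma_j(w)v_j^2+\mu_j(w)v_j\big)+F(w).$$
Here each $\sigma_j-\ell$ is a real constant, each $\mu_j$ is affine, and $F$ is a polynomial.

By (L), every $\sigma_j(w)$ is positive. Move each $v_j$ to $-\mu_j/(2\sigma_j)$. If some $v_j$ is finite, moving it to $\operatorname{st}v_j$ changes $f$ infinitesimally and gives T2. So all $v_j$ are infinite and all $\sigma_j(w)$ are infinitesimal. The functions $\sigma_j$ therefore coincide, and we call them $\sigma$. At our point,
$$f=F(w)-\Phi,\qquad\Phi=\sigma|v|^2.$$

After a real rotation, $v_j=o(v_1)$ for $j\ge2$. If $\dim V\ge2$, moving $v_2$ to $0$ raises $f$ by $o(\Phi)$. This keeps $f$ low, whether $\Phi$ is finite or infinite, and gives T2. Thus $\dim V=1$, and
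$$f=\sigma v^2+\mu v+F(w),\qquad v=-\frac{\mu}{2\sigma},\qquad\Phi=\frac{\mu^2}{4\sigma}.$$
Moreover $\Phi$ is not infinitesimal, since otherwise we could move $v$ to $0$.

*Step 6: the remaining curve.* Translate so that $\operatorname{st}w=0$. Then $\sigma$ is linear and $g_2(0)\le0$. If $\mu(0)\ne0$, then $\Phi$ is infinite. In that case moving $w$ straight to $0$, with $v$ fixed, keeps $f\le-(1+o(1))\Phi$ and gives T2.

So $\mu$ is linear too. At our point $0<\sigma=O(\mu^2)=o(\mu)$, so the forms $\mu$ and $\sigma$ are independent. With $v$ fixed, an infinitesimal move of $w$ keeps $f$ low if it preserves $\mu$ and does not increase $\sigma$.

Write $g_2=g_2(0)+c(w)+G(w)$, with $c$ linear and $G$ a positive semidefinite form. Take any real $e$ with $\mu(e)=0$ and $\sigma(e)=-1$. If $g_2(0)<0$ or $c(e)<0$, we can move feasibly along $e$ to $\sigma=0$. Hence $g_2(0)=0$, and $c(e)\ge0$ for all such $e$. This forces
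$$c=c_1\mu-c_2\sigma,\qquad c_2\ge0.$$

Suppose that a real $e\neq0$ has $\mu(e)=\sigma(e)=0$. If $G(e)=0$, then $g_2$ is constant along $e$, and an infinitesimal move reaches a coordinate hyperplane. If $G(e)>0$, an infinitesimal move reaches the minimizer of $g_2$ on the line, which also lies on a real hyperplane. So no such $e$ exists, and we may take $w=(\mu,\sigma)$.

The point $(\mu,0)$ must violate $g_2\le0$, since otherwise convexity lets us move to it. If $c_1\ne0$, then $g_2=c_1\mu+o(\mu)$ at both $(\mu,\sigma)$ and $(\mu,0)$, so both points are feasible. Hence $c_1=0$ and $G(1,0)>0$.

Put $\kappa=\operatorname{st}(\sigma/\mu^2)$. Feasibility gives $G(1,0)\le c_2\kappa$, so $c_2,\kappa>0$. It follows that $g_2(\mu,\ \kappa\mu^2+K|\mu|^3)<0$ for large $K$. Keeping $\mu$ fixed, move successively to
$$\sigma=\kappa\mu^2+K|\mu|^3,\qquad v=-\frac1{2\kappa\mu},\qquad z=v^2+q^0(0)+K|\mu|.$$
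The first move changes $\sigma$ by $o(\mu^2)$ and is feasible by convexity. The second changes $v$ by $o(1/\mu)$. The third raises $z$ infinitesimally above the graph. Each changes $f$ infinitesimally.

The endpoint is the value at $S=1/|\mu|$ of a real curve of order at most $3$. Its objective value is finite and low, so $f^*=0$. This is T4, the final contradiction. □

*Proof of Theorem 1.1(ii).* We use induction on $n$, the case $n=0$ being trivial. Let $P$ be the polyhedron defined by the linear constraints. Let $g_1,g_2$ be the nonlinear constraints, with zero functions added if $k<2$.

By transfer, $P$ contains a good point over $\mathbb K$. Lemma 3.4 joins it to a $4$-terminal point. In case T3, continue this path along the polynomial curve.

Suppose that the path meets a real hyperplane $H$ at a point of $P$. By transfer, $\inf_{C\cap H}f_0=f^*$, and the induction hypothesis applies.

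Otherwise the path stays in $P$, because it can leave $P$ only through a bounding hyperplane. In case T1, applying $\operatorname{st}$ to the endpoint gives an optimal solution. In case T4, the real curve is minimizing. Both cases require $f^*$ to be finite. In case T3, transfer gives a real feasible polynomial curve of degree at most $4$ along which $f_0\to-\infty$. □

We close this section with two consequences.

**Corollary 3.5.** *Suppose that $r\le1$ or $k\le2$, and let $D$ be as in Theorem 1.1.*

(a) *There is an affine subspace $A$ of dimension at most $2D$ with $\inf_{C\cap A}f_0=f^*$.*

(b) *Let $f^*_R=\min\{f_0(x):x\in C,\ |x|\le R\}$. There is $c>0$, depending on the instance, such that for all large $R$,*
$$f^*_R\le-cR^{1/D}\quad\text{if }f^*=-\infty,\qquad f^*_R\le f^*+cR^{-1/D}\quad\text{otherwise}.$$

*Proof.* Let $\gamma$ be a minimizing curve of order at most $D$. Its affine hull proves (a). For (b), note that $|\gamma(T)|=O(T^D)$ and that $f_0\circ\gamma$ is a Laurent polynomial. If it tends to $-\infty$, it decreases at least linearly. If it tends to a finite $f^*$, it equals $f^*+O(1/T)$. □

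## 4. Concluding remarks

Theorem 1.1 identifies all pairs $(k,r)$ for which Eaves' ray test has a dimension-free analogue. One negative eigenvalue is compatible with any fixed number of nonlinear convex constraints, and two such constraints are compatible with any quadratic objective. Beyond these cases the test fails already for a concave objective of rank two.

The theorem does not assert that the test can be carried out efficiently. For unrestricted $r$, deciding boundedness is NP-hard even when $k=0$ [12]. Two questions remain open here. For $r=1$, the best order lies between $2^k$ and $2^{k+4}$, and we have not determined it. We also do not know whether part (ii), like part (i), extends to convex polynomial constraints with a bound depending only on their degrees.
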